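# Random Hubs Represent Learned Random Walks: The Sample Complexity of Ranking by Pagerank

Claude

*Autonomous unpublished manuscript*

## Abstract

Pagerank transition probabilities can be learned from pairwise preferences. It has been suggested that Markov balance is a useful inductive bias for this task, that the eccentricity $\rho$ of the walk controls generalization, and that the method is related to Laplacian approaches even on directed graphs. We prove sharp forms of these suggestions. On every directed graph with $n$ nodes, one random set of $O(n\ln\rho\,\ln n/\gamma)$ hubs represents all walks of eccentricity $\rho$ at once: harmonic interpolation from the hubs recovers every Pagerank within a factor $e^{\pm\gamma}$. We assume nothing about degrees, mixing or teleport. We then show that the worst-case sample complexity of ranking with multiplicative margin $e^\gamma$, in the 0-1 loss, is $\Theta(n\min\{1,\ln\rho/\gamma\})$. Uniform teleport brings a further exponential saving, whose rate we determine exactly for outdegree two.

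## 1. Introduction

A standard way to rank the nodes of a graph is by the stationary distribution of a random walk (Brin & Page, 1998). NetRank (Agarwal et al., 2006) fits the walk to preferences $u\prec v$ while keeping it near a reference walk. It has a parameter for every edge, so it is not clear why it should generalize. Agarwal and Chakrabarti (2007) took up this problem, and their work leaves two questions.

**Correspondence:** Laplacian methods spread a few node scores over the graph using a fixed operator (Zhu et al., 2003; Agarwal, 2006). NetRank changes the operator itself. Agarwal and Chakrabarti bounded a Laplacian penalty of the learned scores by a KL divergence. That controls an average of the scores, whereas a ranking needs each score to relative accuracy. Can a fixed Laplacian reproduce the rankings of learned walks?

**Generalization:** They proposed the outdegree $D$ and the eccentricity $\rho$, the largest ratio between two transition probabilities out of one node, as the parameters that govern generalization. Their bound in these parameters is for the loss $(\phi(u)-\phi(v))_+$, where $\phi$ is the learned Pagerank. As they point out, this loss does not control the number of inverted pairs. How many preferences are needed to rank correctly?

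Both questions are hard because small changes compound. Changing each transition probability by one percent can change Pageranks by a factor exponential in $n$.

**Our contributions:** In Section 3 we show that these large changes have few degrees of freedom. The whole hypothesis space lies, entrywise within $e^{\pm\gamma}$, near one linear space of harmonic functions for the reference walk. Their boundary is a random set of hubs. When all nodes have the same eccentricity bound, the hubs are uniformly random and can be drawn without looking at the edges.

In Section 4 we obtain generalization bounds for the 0-1 ranking loss with effective dimension $O(n\ln\rho/\gamma)$. In Section 5 we treat uniform teleport with walk probability $\alpha$. Writing $\ell=\gamma/\ln\rho$, the worst-case dimension for outdegree two is
$$\frac n\ell\,e^{-\theta\ell},\qquad \cosh\theta=1/\alpha,$$
up to rounding and a factor $O(1+\theta\ell)$. Section 6 gives the matching lower bounds.

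**Benefits:** Learning a walk reduces to fitting a linear combination of personalized Pagerank vectors, which can be precomputed (Jeh & Widom, 2003). The roles of the two proposed parameters also become clear: eccentricity counts relative to the margin, and degree matters only at nodes whose log-eccentricity is at least comparable to the margin. Our general bound falls below $n$ only when $\ln\rho$ is small compared with $\gamma$ at most nodes. Section 6 shows that this limitation is real.

## 2. Preliminaries and previous work

Let $G=(V,E)$ be a directed graph with $n$ nodes and no dead ends. A *walk* is a stochastic matrix whose positive entries are exactly the edges. Fix a reference walk $Q$, a walk probability $0<\alpha<1$ and a positive teleport distribution $r$. The Pagerank of a walk $P$ is the row vector
$$\phi=(1-\alpha)r+\alpha\phi P.$$
Let $\pi$ be the Pagerank of $Q$, and $\pi_s$ the Pagerank of $Q$ when all teleports go to $s$. The letters $c,C$ denote positive absolute constants.

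**Eccentricity:** Define
$$\rho_u(P)=\max_{(u,v),(u,z)\in E}\frac{P(u,v)/Q(u,v)}{P(u,z)/Q(u,z)}.$$
If $Q$ is uniform on out-edges, this is the eccentricity of Agarwal and Chakrabarti (2007), taken over the edges of $G$. Given budgets $\epsilon_u\ge0$, let $\mathcal P$ be the class of walks with $\ln\rho_u(P)\le\epsilon_u$ for all $u$. Rows sum to one, so $e^{-\epsilon_u}\le P(u,v)/Q(u,v)\le e^{\epsilon_u}$ for $P\in\mathcal P$. We write $\mathcal P_\rho$ when every budget is $\epsilon=\ln\rho$.

Fix $0<\gamma\le1$ and put $t=\gamma/40$. Call $u$ *heavy* if $\epsilon_u>t$, and let $S_0$ be the set of out-neighbors of heavy nodes. Put $w_u=0$ for heavy nodes and $w_u=\epsilon_u$ otherwise. Define
$$\Delta=\sum_u w_u,\qquad k_\gamma=|S_0|+\Delta/\gamma.$$
For $\mathcal P_\rho$ we have $k_\gamma\le\min\{n,\,40n\ln\rho/\gamma\}$. For arbitrary budgets and outdegree at most $D$, we have $k_\gamma\le 40D\sum_u\epsilon_u/\gamma$.

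**Hubs:** Given $\phi$ and $S\subseteq V$, let $\psi$ be the unique vector with
$$\psi=\phi\ \text{ on }S,\qquad \psi=(1-\alpha)r+\alpha\psi Q\ \text{ off }S.\tag{1}$$
Thus $\psi$ depends on $P$ only through $|S|$ numbers, and it lies in
$$H_S=\operatorname{span}\big(\{\pi\}\cup\{\pi_s:s\in S\}\big).$$
We say that $S$ *$\gamma$-represents* $P$ if $e^{-\gamma}\le\psi(v)/\phi(v)\le e^\gamma$ for every node $v$.

Equation (1) is Laplacian interpolation. Route teleports through a dummy node, and let $Q^*$ be the time reversal of the resulting reference chain. Then $(\mathbb I-Q^*)(\psi/\pi)=0$ on $V\setminus S$, with boundary value $1$ at the dummy node. The directed Laplacian of Chung (2005) is the symmetrization of $\mathbb I-Q^*$. We use the operator without symmetrizing it.

**Margin:** A walk satisfies $u\prec v$ *with margin $\gamma$* if $\phi(v)\ge e^\gamma\phi(u)$. The *margin dimension* $d_\gamma(\mathcal P)$ is the largest $d$ for which there are $d$ node pairs, each of whose $2^d$ orientations is satisfied with margin $\gamma$ by some $P\in\mathcal P$.

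This dimension determines the sample complexity. Suppose preferences are drawn iid, and some walk in $\mathcal P$ satisfies them almost surely with margin $\gamma$. To orient a fresh pair with error $\eta$ and confidence $1-\delta$, $O((d_\gamma+\ln(2/\delta))/\eta)$ examples suffice (Aden-Ali et al., 2023). For small $\eta$ and $\delta$, $\Omega((d_\gamma-1)/\eta)$ are necessary (Ehrenfeucht et al., 1989).

**Perturbation theory:** O'Cinneide (1993) proved that relative changes of $\epsilon$ in the transitions change stationary probabilities by a factor at most $e^{O(n\epsilon)}$. Thiede et al. (2015) refined this entry by entry. Such bounds say when no hubs are needed. Bebon and Speck (2026) and Blom and Thiele (2026) found exact affine relations: a perturbation along $j$ fixed directions leaves $j$ degrees of freedom. When all rows move, $j$ can be $n-1$. Our results cover the case in which all rows move and $n\epsilon$ is large.

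**Other learning models:** Sheffet et al. (2012) bound the sample complexity of walks described by a few mixing weights. Saha et al. (2019) study rankings that are smooth on an undirected graph. Neither result applies to the class $\mathcal P$.

## 3. Laplacian-Pagerank correspondence

We prove two results. The first gives one hub set for the whole class.

**Theorem 1.** *Let $\delta\in(0,1)$ and $A=2+t^{-1}\ln(4n^3/\delta)$. Form $S$ by adding each node $u$ to $S_0$ independently with probability $1-e^{-Aw_u}$, so that $\mathbb E|S|=O(k_\gamma\ln(2n/\delta))$. With probability at least $1-\delta$, the set $S$ $\gamma$-represents every $P\in\mathcal P$, for every teleport distribution.*

The second removes the logarithm when the hubs may depend on the walk.

**Theorem 2.** *There is an integer $N\le1280\Delta/\gamma$, depending only on $\Delta/\gamma$, with the following property. Form $S$ by adding to $S_0$ a total of $N$ independent draws from the distribution $w/\Delta$. For each $P\in\mathcal P$ and each $r$, the set $S$ $\gamma$-represents $P$ with probability at least $2^{-6400\Delta/\gamma}$. In particular, every $P\in\mathcal P$ is $\gamma$-represented by $O(k_\gamma)$ hubs.*

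The proofs allow $S_0$ to be enlarged, and the law of $S$ does not depend on $\alpha$. Adding one node to $S_0$ and letting $\alpha\to1$ therefore gives both theorems for stationary distributions of arbitrary irreducible chains.

Markov balance is essential. Every $y\in[1,e]^n$ is the Perron vector of $\operatorname{diag}(1-\beta\|y\|_1/y_v)+\beta\vec1\,\vec1^{\top}$. For small $\beta$, all these matrices are entrywise within a factor arbitrarily close to $1$ of $\mathbb I+\beta\vec1\,\vec1^{\top}$. So without conservation of flow, arbitrarily small perturbations retain all the degrees of freedom.

### 3.1. Histories and load

For the proofs, attach to each $v$ a new *source* node, with a single edge to $v$, weight $w=0$ and fixed score $(1-\alpha)r(v)/\alpha$. We include the sources in $S_0$ and $S$ without counting them as hubs. The *$M$-extension* of positive values on $S$ is the vector $y$ that takes those values and satisfies $y=\alpha yM$ off $S$. Thus $\phi$ and $\psi$ are the $P$- and $Q$-extensions of the same values.

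For a path $\omega=(\omega_0,\dots,\omega_j)$, possibly with repeated nodes, let $M(\omega)=\prod_i\alpha M(\omega_{i},\omega_{i+1})$. Let $w(\omega)$ be the sum of $w_u$ over its *distinct* nodes. We use two sums of $M(\omega)$ over paths from $u$ to $v$:

- $\Gamma^S(u,v)$ sums over paths that avoid $S$.
- $N^S(u,v)$ sums over paths that avoid $S\cup\{u\}$ after time $0$.

Splitting at the last visit to $u$ gives $\Gamma^S(u,v)=\Gamma^S(u,u)N^S(u,v)$ for $u\notin S$.

A *history* of $v\notin S$ is a path that starts in $S$, then avoids $S$, and ends at $v$. Give it mass $y(\omega_0)M(\omega)$. The histories of $v$ have total mass $y(v)$, and those that visit $u$ have mass $y(u)N^S(u,v)$. The *load* of $(M,y)$ at $v$ is the mean of $w(\omega)$ over histories:
$$\Lambda(v)=\frac1{y(v)}\sum_u w_u\,y(u)N^S(u,v).\tag{2}$$

The next lemma says that a small load makes the extension stable. It combines the usual perturbation identity (Schweitzer, 1968) with a self-bounding step in the manner of Khas'minskii (1959).

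**Lemma 3.** *Let $0\le w_u\le1/2$. Let $M,M'$ be walks with $|\ln(M'(u,z)/M(u,z))|\le w_u$ on all edges out of every node $u$ that has an out-neighbor outside $S$. Let $y,y'$ be the $M$- and $M'$-extensions of the same values. Put $f=y'/y$ and $F=\max f$, and let $\Lambda$ be the load of $(M,y)$. Then*
$$|f(v)-1|\le3F\Lambda(v)\qquad(v\notin S).$$
*In particular, if $\Lambda\le g/15$ everywhere and $g\le1$, then $|f-1|\le g/4$.*

*Proof.* Subtracting the two balance equations gives
$$y'(v)-y(v)=\sum_u y'(u)I_u,\qquad I_u=\alpha\sum_z(M'-M)(u,z)\,\Gamma^S(z,v).$$
By (2), it suffices to show that $|I_u|\le3w_uN^S(u,v)$. If all out-neighbors of $u$ lie in $S$, then $I_u=0$. Otherwise $|M'-M|(u,z)\le\frac32w_uM(u,z)$. This settles the case $u\in S$, where $N^S(u,v)=\alpha\sum_zM(u,z)\Gamma^S(z,v)$.

Let $u\notin S$. Let $h(z)\in[0,1]$ be the total weight of paths from $z$ that avoid $S$ and stop at their first visit to $u$. Then
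$$\Gamma^S(z,v)=h(z)\Gamma^S(u,v)+\Gamma^{S\cup\{u\}}(z,v).$$
The second term contributes at most $\frac32w_uN^S(u,v)$ to $|I_u|$. In the first term we may replace $h$ by $h-1$, because the rows of $M'-M$ sum to zero. Moreover,
$$\alpha\sum_zM(u,z)(1-h(z))\le1-\alpha\sum_zM(u,z)h(z)=\frac1{\Gamma^S(u,u)}.$$
So the first term also contributes at most $\frac32w_uN^S(u,v)$.

For the last claim, $|f-1|\le Fg/5$ gives $F\le5/4$, and hence $|f-1|\le g/4$. □

### 3.2. One hub set for all walks

A random set hits any fixed long path with high probability (Ullman & Yannakakis, 1991). Here the paths that matter depend on $P$, and there are infinitely many of them. We handle all walks together through a comparison that charges each node once, however often it is visited.

For $v\notin S_0$ and $a\ne v$, let $\Omega(a,v)$ be the set of paths from $a$ to $v$ that avoid $S_0\cup\{a\}$ after time $0$.

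**Lemma 4.** *For every $P\in\mathcal P$,*
$$\sum_{\omega\in\Omega(a,v)}Q(\omega)e^{-w(\omega)}\ \le\sum_{\omega\in\Omega(a,v)}P(\omega)\ \le\ \frac{\phi(v)}{\phi(a)}.$$

*Proof.* The score $\phi(v)$ is the total mass of paths from the sources to $v$. Splitting those that visit $a$ at their last visit gives the second inequality.

For the first, fix a set $T$, a node $u$, and all rows of a walk $M$ except row $u$. Consider the total weight of paths in $\Omega(a,v)$ that avoid $T$ and visit $u$. Split each such path at its first and last visits to $u$. The total then has the form
$$\frac{\sum_zM(u,z)\,b(z)}{\sum_zM(u,z)\,(1-\alpha h(z))},$$
where $b\ge0$ and $0\le h\le1$ do not depend on row $u$. Here $h$ accounts for the permitted returns to $u$, so $h=0$ if $u=a$. If $u=v$, then $b$ is constant.

Replace row $u$ of $Q$ by row $u$ of $P$. This multiplies its entries by factors whose ratios are at most $e^{\epsilon_u}$, so it multiplies the displayed quotient by at least $e^{-\epsilon_u}$. If $u$ is heavy, no path in $\Omega(a,v)$ uses row $u$. In all cases the factor is at least $e^{-w_u}$.

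List the nodes as $u_1,u_2,\dots$. Let $M_j$ take rows $u_1,\dots,u_j$ from $Q$ and the others from $P$. Put
$$\Phi_j=\sum_{\omega\in\Omega(a,v)}M_j(\omega)\prod_{i\le j:\ u_i\in\omega}e^{-w_{u_i}}.$$
The part of the product with $i<j$ is the probability that $\omega$ avoids a random set $T$ containing each such $u_i$ independently with probability $1-e^{-w_{u_i}}$. Apply the one-row bound with $u=u_j$ for each $T$, and average. Paths that miss $u_j$ are unaffected, so $\Phi_{j-1}\ge\Phi_j$. The first and last terms of this sequence are the two sums to be compared. □

*Proof of Theorem 1.* For each of the at most $2n^2$ pairs $(a,v)$ as above, define
$$Z(a,v)=\sum_{\substack{\omega\in\Omega(a,v)\\ \omega\text{ avoids }S\text{ after time }0}}Q(\omega)\,e^{(A-1)w(\omega)-Aw_a}.$$
A path in $\Omega(a,v)$ appears in this sum with probability $e^{-A(w(\omega)-w_a)}$. Hence $\mathbb EZ(a,v)$ is the leftmost sum in Lemma 4. By Markov's inequality, with probability at least $1-\delta$,
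$$Z(a,v)\le(2n^2/\delta)\,\mathbb EZ(a,v)\quad\text{for all pairs}.$$
This event involves neither $P$ nor $r$. Assume that it holds. By Lemma 4, for every $P\in\mathcal P$, every $r$ and every $v\notin S$,
$$\sum_{a\in S}\phi(a)Z(a,v)\le\frac{4n^3}\delta\,\phi(v).\tag{3}$$

We now bound the load of $(Q,\psi)$. For all real $x$ we have $x\le e^{(A-1)x}/(A-1)$. Also $1/(A-1)\le t$ and $w_a\le t$. So a history starting at $a$ satisfies
$$w(\omega)\le2t+t\,e^{(A-1)(w(\omega)-2t)}\le2t+t\,\frac{\delta}{4n^3}\,e^{(A-1)w(\omega)-Aw_a}.$$
Averaging over histories and using (3) gives $\Lambda(v)\le2t+tf(v)$, where $f=\phi/\psi$. Lemma 3, with $M=Q$ and $M'=P$, now yields
$$|f-1|\le3F(2+F)t.$$
If $F\le2$, the right side is at most $24t=0.6\gamma$. Therefore no $P\in\mathcal P$ has $F\in(1.6,2]$.

The segment from $Q$ to $P$ stays in $\mathcal P$. Along it $F$ is continuous, and $F=1$ at $Q$. Hence $F\le1.6$ at $P$, and $|f-1|\le0.6\gamma$. This implies $e^{-\gamma}\le f\le e^\gamma$. □

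### 3.3. Hubs chosen for one walk

To avoid the union bound, we sample in rounds, each aimed at the nodes that are still poorly served.

For a finite Markov chain with weights $w_u\ge0$ of total $\Delta$, let $T_S^B(v)$ be the expected weight of the distinct states of $B$ visited, starting from $v$, strictly before the first visit to $S$. Write $T_S$ when $B$ is the whole state space.

**Lemma 5.** *Let $N_j=\lfloor2^{4-j}\Delta/t\rfloor$ and $N=\sum_{j\ge0}N_j\le32\Delta/t$. If $S$ consists of $N$ independent draws from $w/\Delta$, then $\max_vT_S(v)\le t$ with probability at least $2^{-160\Delta/t}$.*

*Proof.* We may assume $\Delta>0$. The strong Markov property, applied at the first exit from $B$, gives
$$T_S(v)\le T_S^B(v)+\max_{z\notin B}T_S(z),\tag{4}$$
where an empty maximum is zero.

Reveal $N_j$ draws in round $j=0,1,\dots$. Before round $j$ we maintain a set $B_j$ such that, for the draws $S$ made so far,
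$$w(B_j)\le4^{-j}\Delta,\qquad T_S\le(1-2^{-j})t\ \text{ off }B_j.$$
Start with $B_0$ equal to the whole space. If $w(B_j)\le4^{-j-1}\Delta$, keep $B_{j+1}=B_j$.

Otherwise, all draws of round $j$ fall in $B_j$ with probability at least $4^{-(j+1)N_j}$. Condition on this event. Fix a trajectory from $v$, and lay the states of $B_j$ end to end as intervals of length $w_u$, in order of first visit, with unvisited states last. The draws are uniform points, and the weight seen before reaching one of them is at most the position of the leftmost point. So, for the enlarged $S$,
$$\mathbb E\,T_S^{B_j}(v)\le\frac{w(B_j)}{N_j+1}\le2^{-j-4}t.$$

Put $B_{j+1}=\{v\in B_j:T_S^{B_j}(v)>2^{-j-1}t\}$. By Markov's inequality, $\mathbb E\,w(B_{j+1})\le w(B_j)/8$. Hence $w(B_{j+1})\le w(B_j)/4$ with probability at least $1/2$, and surely if $N_j=0$. By (4), the required bound on $T_S$ holds off $B_{j+1}$.

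Round $j$ thus succeeds with conditional probability at least $2^{-(2j+3)N_j}$, and $\sum_j(2j+3)N_j\le160\Delta/t$. If all rounds succeed, then eventually $w(B_j)=0$, and (4) gives $T_S\le t$ everywhere. □

*Proof of Theorem 2.* Apply Lemma 5 to the reversed chain, which moves from $v$ to $u$ with probability $\alpha\phi(u)P(u,v)/\phi(v)$ and is absorbed at the sources. This chain does not depend on $S$. Stopped on reaching $S$, it traces a random history for $(P,\phi)$ backwards.

Adding $S_0$ can only decrease $T_S$, and the first node of a history has weight at most $t$. On the event of Lemma 5, the load is therefore at most $2t\le\gamma/15$. Lemma 3, with $M=P$ and $M'=Q$, gives $|\psi/\phi-1|\le\gamma/4$. □

## 4. Margin and generalization

Draw $m$ preferences iid from any distribution on ordered pairs. Let $R(P)$ be the probability that $\phi(v)\le\phi(u)$ for a fresh preference $u\prec v$. Let $R^\gamma_{\rm emp}(P)$ be the fraction of training preferences that $P$ fails to satisfy with margin $\gamma$.

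**Theorem 6.** *Let $k=k_{\gamma/5}$. The following hold for every $G$, $Q$, $\alpha$ and $r$.*

1. *$d_\gamma(\mathcal P)\le Ck$. In particular, $d_\gamma(\mathcal P_\rho)\le Cn\min\{1,\ln\rho/\gamma\}$.*
2. *With probability at least $1-\delta$, every $P\in\mathcal P$ satisfies*
$$R\le R^\gamma_{\rm emp}+C\sqrt{\frac{k+\ln(2/\delta)}m},\qquad R\le2R^\gamma_{\rm emp}+C\,\frac{(k+1)\ln(2m)+\ln(1/\delta)}m.$$
3. *If no budgets are fixed in advance, part 2 holds for all walks simultaneously with $k$ replaced by $(1+k(P))\ln(2n)$. Here $k(P)$ is computed from $\epsilon_u=\ln\rho_u(P)$.*

We need the following standard facts (Dudley, 1978; Boucheron et al., 2005).

**Fact 7.** *As $h$ ranges over a space of functions of dimension at most $s$, where $s\ge1$, the sets $\{h\ge0\}$ have VC dimension at most $s$. They induce at most $(ed/s)^s$ patterns on $d\ge s$ points. With probability at least $1-\delta$, their true probabilities $\mu$ and their frequencies $\hat\mu$ in $m$ iid draws all satisfy*
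$$\mu\le\hat\mu+C\sqrt{\frac{s+\ln(1/\delta)}m},\qquad\mu\le2\hat\mu+C\,\frac{s\ln(2m)+\ln(1/\delta)}m.$$

*Proof of Theorem 6.* Take the random set $S$ of Theorem 2 at accuracy $\gamma/5$. It has at most $1280k$ hubs, and it represents each fixed $P\in\mathcal P$ with probability at least $\beta=2^{-6400k}$.

For part 1, if $1280k<1$ then $S$ is empty. So $\pi$ approximates every $\phi$ within $e^{\pm\gamma/5}$, and $d_\gamma=0$. Otherwise $\dim H_S\le s$, where $s=\lfloor1280k\rfloor+1=O(k)$. Suppose all orientations of $d\ge s$ pairs are satisfied with margin $\gamma$. A representing vector $\psi$ orders these pairs as $\phi$ does. By averaging over $S$, some $H_S$ realizes at least $\beta2^d$ orientations. Thus $\beta2^d\le(ed/s)^s$, which gives $d=O(k)$.

For part 2, associate with $\psi\in H_S$ the set $J_\psi=\{(u,v):e^{2\gamma/5}\psi(u)-\psi(v)\ge0\}$. If $\psi$ approximates $\phi$ within $e^{\pm\gamma/5}$, then
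$$\{\phi(v)\le\phi(u)\}\subseteq J_\psi\subseteq\{\phi(v)<e^\gamma\phi(u)\}.\tag{5}$$
Call $S$ *bad* for the training sample if the bounds of Fact 7, with $\delta\beta$ in place of $\delta$, fail for these sets. Each fixed $S$ is bad with probability at most $\delta\beta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the sample is such that the random $S$ is bad with probability less than $\beta$. For such a sample, every $P\in\mathcal P$ is represented by some $S$ that is not bad. Now use (5).

For part 3, apply Fact 7 to every $S\subseteq V$ with failure probability $\frac\delta2(2n)^{-|S|}$. These probabilities sum to less than $\delta$. Each $P$ is represented by a set of size $O(k(P))$, and (5) finishes the proof. □

**Comparison with NetRank:** Balance, the eccentricity budgets and the margin constraints $\phi(v)\ge e^\gamma\phi(u)$ are all linear in the edge flows $\phi(u)P(u,v)$. Adding them to NetRank keeps it convex, and a walk in $\mathcal P$ with $R^\gamma_{\rm emp}=0$, if there is one, can be found by linear programming. Part 3 applies to the output of any algorithm that returns a walk. By Theorem 1, one may also dispense with edge variables and fit only the $|S|+1$ coefficients of a vector in $H_S$.

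## 5. Uniform teleport and the KL divergence

Uniform teleport injects flow at every node. This dilutes changes that build up along long paths, and we now measure by how much. Throughout this section $r$ is uniform, $1/2\le\alpha<1$ and $\epsilon=\ln\rho$. Put
$$\theta_0=\sqrt{2\ln(1/\alpha)},\qquad\theta_1=\operatorname{arccosh}(1/\alpha).$$
Then $\theta_0\le\theta_1<1.32$ and $\theta_1^2\le4(1-\alpha)$. The ratio $\theta_1/\theta_0$ tends to $1$ as $\alpha\to1$, and is below $1.03$ at $\alpha=0.85$.

**Theorem 8.** *Let $\ell=\gamma/\epsilon\ge1$. For every $G$ and $Q$,*
$$d_\gamma(\mathcal P_\rho)\le C\,\frac n\ell\,(1+\theta\ell)\,e^{-\theta\ell}$$
*with $\theta=\theta_0$. If all outdegrees are at most two and $Q$ is uniform on out-edges, the bound holds with $\theta=\theta_1$.*

Start one walker at each node, and let it survive each step with probability $\alpha$. Under $P$, the expected visit counts are $x=n\phi/(1-\alpha)$, the solution of $x=\vec1+\alpha xP$. Write $x'$ for the counts under $P'$. The KL divergence between the two joint laws of the walkers is
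$$K(P'\|P)=\alpha\sum_ux'(u)\,\mathrm{KL}\big(P'(u,\cdot)\,\|\,P(u,\cdot)\big).$$
We first show that changing any one score has a definite cost in $K$. This is a Pinsker-type inequality for relative error.

**Lemma 9.** *Let $P,P'\in\mathcal P_\rho$ and $0<g\le1$. If $|\ln(x'(v)/x(v))|\ge g$ for some $v$, then $K(P'\|P)\ge g^3/(7680\,\epsilon)$.*

*Proof.* Let $\Gamma=(\mathbb I-\alpha P)^{-1}$. Let $W(u)=x(u)/\Gamma(u,u)\ge1$ be the expected number of walkers that visit $u$.

A walker that reaches $u$ visits it a geometric number $U$ of times, with mean $\Gamma(u,u)$ and $\mathbb EU^j\le j!\,\Gamma(u,u)^j$. Let $Y$ be the total number of visits to $u$, divided by $\Gamma(u,u)$. Independence of the walkers gives $\ln\mathbb E_Pe^{sY}\le W(u)(s+2s^2)$ for $|s|\le1/2$. The variational inequality $K(P'\|P)\ge s\,\mathbb E_{P'}Y-\ln\mathbb E_Pe^{sY}$, with $s=\pm g/16$, then shows that
$$|x'(u)/x(u)-1|\ge g/4\quad\Longrightarrow\quad K(P'\|P)\ge W(u)g^2/128.\tag{6}$$

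Put $\lambda=g/(60\epsilon)$ and $S=\{u:W(u)\ge\lambda\}$. It suffices to find $u\in S$ that satisfies the premise of (6). If $\lambda\le1$, take $u=v$. So let $\lambda>1$, and suppose there is no such $u$.

Add the sources to $S$, and use the weights $w_u=2\epsilon$ on $V$. For $z\notin S$,
$$\sum_{u\notin S}x(u)N^S(u,z)\le\sum_{u\notin S}W(u)\Gamma(u,z)\le\lambda x(z).$$
So the load of $(P,x)$ is at most $2\epsilon(\lambda+1)\le g/15$. By Lemma 3, the $P'$-extension $y'$ of $x|_S$ satisfies $|y'/x-1|\le g/4$. Extensions are linear and monotone in their boundary values, so also $|x'/y'-1|\le g/4$. Hence $e^{-g}<x'/x<e^g$ everywhere, a contradiction. □

Next we show that every walk is close to one with small divergence from $Q$. Let $\theta$ be as in Theorem 8.

**Lemma 10.** *For every $P\in\mathcal P_\rho$ and $a>0$, there is $P'\in\mathcal P_\rho$ with*
$$|\ln(x'/x)|\le a+\epsilon\ \text{ everywhere},\qquad K(P'\|Q)\le\frac{n\epsilon^2}{4(1-\alpha)}\,e^{a-2\theta a/\epsilon}.$$

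*Proof.* Let $Y_j$ be the sum of $\ln(P/Q)$ over the first $j$ steps of a walker, and let $\tau$ be the first $j$ with $|Y_j|\ge a$. Let each walker follow $Q$ before time $\tau$ and $P$ from then on. The probability of any finite initial path differs from its probability under $P$ by a factor within $e^{\pm(a+\epsilon)}$. The same then holds for the expected visit counts $x'$.

This rule can be made memoryless, as in Derman and Strauch (1966). Write $x'=x_0+x_1$, where $x_1$ counts visits at times $j\ge\tau$, and put
$$P'(u,\cdot)=\frac{x_0(u)Q(u,\cdot)+x_1(u)P(u,\cdot)}{x'(u)}.$$
Then $P'\in\mathcal P_\rho$ and $x'=\vec1+\alpha x'P'$. Hoeffding's lemma gives $\mathrm{KL}(P(u,\cdot)\|Q(u,\cdot))\le\epsilon^2/8$. By convexity,
$$K(P'\|Q)\le\frac{\epsilon^2}8\sum_ux_1(u)=\frac{\epsilon^2}{8(1-\alpha)}\,\mathbb E[\text{number of walkers that survive to time }\tau].$$

Put $s=2\theta/\epsilon-1$. It remains to show that a walker survives to time $\tau$ with probability at most $2e^{-sa}$. We may assume $s\ge0$.

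Under $Q$, an increment $X$ of $Y_j$ has range at most $\epsilon$ and satisfies $\mathbb Ee^X=1$. The inequalities of Hoeffding and Jensen give $-\epsilon^2/8\le\mathbb EX\le0$. For $\theta=\theta_0$ it follows that
$$\mathbb Ee^{\pm sX}\le e^{(s+s^2)\epsilon^2/8}\le e^{\theta^2/2}=1/\alpha.$$
In the outdegree-two case, $X=\pm h-\ln\cosh h$ with equal probabilities, where $0\le h\le\epsilon/2$. Since $\tanh y\ge y/2$ on $[0,1.32]$, for $\theta=\theta_1$ we get
$$\mathbb Ee^{\pm sX}\le\cosh(s\epsilon/2)\,e^{s\epsilon^2/8}\le\cosh((s+1)\epsilon/2)=1/\alpha.$$
In both cases $\alpha^je^{\pm sY_j}$ are supermartingales for the $Q$-walk without killing. Optional stopping gives $\mathbb E[\alpha^\tau;\tau<\infty]\le2e^{-sa}$. □

*Proof of Theorem 8.* If $\theta\ell<4$, use Theorem 6. Otherwise put $g=\epsilon/\theta\le1/4$ and $a=(\gamma-g)/2-\epsilon>0$.

Suppose every orientation $\sigma\in\{\pm\}^d$ of $d$ pairs is satisfied with margin $\gamma$. By Lemma 10, $\sigma$ is satisfied with margin $g$ by a walk $P^\sigma\in\mathcal P_\rho$ with
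$$K(P^\sigma\|Q)\le K_0:=Cn\epsilon^2\theta^{-2}e^{-\theta\ell}.$$

The flows $x(u)P(u,z)$ of walks in $\mathcal P_\rho$ form a convex set. For each prefix $\nu$ of a sign string, define $P^\nu$ by averaging the flows of $P^\sigma$ over all completions $\sigma$ of $\nu$. Margin constraints are linear, so $P^\nu$ satisfies the preferences in $\nu$ with margin $g$.

The flow of $P^\nu$ is the mean of the flows of $P^{\nu+}$ and $P^{\nu-}$. Writing $\ln(P^{\nu\pm}/Q)=\ln(P^{\nu\pm}/P^\nu)+\ln(P^\nu/Q)$ therefore gives
$$\frac12\sum_\pm K(P^{\nu\pm}\|Q)=K(P^\nu\|Q)+\frac12\sum_\pm K(P^{\nu\pm}\|P^\nu).$$
The walks $P^{\nu+}$ and $P^{\nu-}$ order the next pair oppositely, each with margin $g$. So one of them differs from $P^\nu$ by at least $g/2$ in log-score at a node of that pair. By Lemma 9, the last term is at least $cg^3/\epsilon$.

Averaging over prefixes and summing over the $d$ levels gives $d\,cg^3/\epsilon\le K_0$. Hence $d\le Cn\theta e^{-\theta\ell}$. □

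## 6. Limits to generalization

The bounds of Sections 4 and 5 are attained, the latter up to its factor $1+\theta\ell$, on very simple graphs.

**Theorem 11.** *Let $\rho>1$, $0<\gamma\le1$ and $\ell=\max\{1,\gamma/\ln\rho\}$. In each case below there is an $n$-node graph with outdegree at most two, and with $Q$ uniform on out-edges, for which the stated bound holds.*

1. *For any $0<\alpha<1$ and a suitable $r$: $d_\gamma(\mathcal P_\rho)\ge\lfloor cn/\ell\rfloor$.*
2. *For $1/2\le\alpha<1$ and uniform $r$: $d_\gamma(\mathcal P_\rho)\ge\lfloor c(n/\ell)e^{-\theta_1\ell}\rfloor$.*

*Proof.* Decreasing $\rho$ if necessary, assume $\epsilon=\ln\rho=\gamma/\ell$.

A *gadget* has nodes $-L,\dots,L+1$ and $J$ feeder nodes. The two end nodes have only self-loops, every other node $i$ links to $i-1$ and $i+1$, and each feeder links only to $0$. In setting $+$ the walk steps right with probability $\rho/(1+\rho)$. In setting $-$ it steps right with probability $1/(1+\rho)$. Both settings have eccentricity $\rho$.

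Every path from $i$ to $L$ has $\rho^{L-i}$ times as much weight in setting $+$ as in setting $-$. Let $\mu$ be the share of the score of node $L$ that comes from the feeders in setting $-$. Then
$$\frac{\phi^+(L)}{\phi^-(L)}\ge\mu\rho^L+1-\mu\ge\rho^{\mu L}.$$
If $\mu L\ge\ell$, the nodes $L$ of two identical gadgets can thus be ordered either way with margin $\gamma$. Disjoint pairs of gadgets are controlled independently, and leftover nodes can be given self-loops. It remains to achieve $\mu L\ge\ell$ with a small gadget.

For part 1, take $L=\lceil2\ell\rceil$ and $J=1$. Give the feeders enough teleport weight that $\mu\ge1/2$. The gadget has $O(\ell)$ nodes.

For part 2, put $b=\min\{\ell,1/\theta_1\}$ and $L=\lceil\ell+b\rceil\le3\ell$. Let $h_i$ be the probability, in setting $-$, that a walker from $i\in[-L,L]$ reaches $L$. Solving the one-step recurrence with $h_{-L}=0$ and $h_L=1$ gives
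$$h_i=\rho^{(i-L)/2}\,\frac{\sinh(\vartheta(i+L))}{\sinh(2\vartheta L)},\qquad\cosh\vartheta=\frac{\cosh(\epsilon/2)}\alpha.$$
Here $\theta_1\le\vartheta\le\theta_1+\epsilon/2$. Hence $h_i\le e^{-\theta_1(L-i)}$, and
$$\sum_ih_i\le\min\{2L,\,1+1/\theta_1\}\le6b,\qquad h_0\ge\tfrac12e^{-(\epsilon+\theta_1)L}\ge ce^{-\theta_1\ell}.$$
Take $J=\lceil6\ell/(\alpha h_0)\rceil$. Then
$$\mu=\frac{\alpha Jh_0}{\alpha Jh_0+\sum_ih_i}\ge\frac\ell{\ell+b},$$
so $\mu L\ge\ell$. The gadget has $O(\ell e^{\theta_1\ell})$ nodes. □

Taking $\gamma\le\ln\rho$ shows that the margin cannot be dropped. For $D=2$ and any $\rho>1$, the ordinary VC dimension can be $\Omega(n)$, even with uniform teleport. So $D$ and $\rho$ alone do not control the 0-1 loss.

Theorem 11 also shows that Theorem 1 is optimal up to its logarithm. By Fact 7, a linear space that approximates all Pageranks of $\mathcal P_\rho$ within $e^{\pm\gamma/3}$ has dimension at least $d_\gamma(\mathcal P_\rho)$.

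## 7. Conclusion

Up to a multiplicative margin, learning a random walk on a directed graph reduces to harmonic interpolation from random hubs. The reason is Markov balance, which makes the sensitivity of a score depend on the distinct nodes in its history, and not on the time spent among them. As a result, the worst-case margin dimension is $\Theta(n\min\{1,\ln\rho/\gamma\})$, up to rounding, and uniform teleport reduces it exponentially in $\gamma/\ln\rho$. Our lower bounds are for worst-case graphs. We leave open the margin dimension of each individual graph, the factor $1+\theta\ell$ in Theorem 8, and the exact exponent for unbounded outdegree.
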